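# The Price of Non-Preemptive Gang Scheduling with Noisy Predictions: Tight Heavy-Traffic Bounds for GPU Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler for distributed training may treat a GPU cluster as one fast machine and rank jobs by predicted size. We determine how much mean response time is lost because real jobs need several GPUs at once, cannot be preempted, and deviate from their predictions. We consider a fixed cluster with Poisson arrivals at load $1-\varepsilon$. Each job class can tile the cluster with its fastest placement, and predictions are unbiased, with relative errors that have bounded moments. Predictions below $z$ have probability $\Theta(z^a)$, and their upper tail is unbounded with decay index $\beta$. Let $T_{\rm pool}$ be the mean response time of the single fast machine, and let
$$\Delta=\varepsilon^{-a/(a+1)}+(T_{\rm pool}/\varepsilon)^{a/(2a+1)}.$$
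For $\beta>2+1/a$, we give a non-preemptive policy with mean response time $T_{\rm pool}+O(\Delta)$ as $\varepsilon\to0$. For $\beta>2$, every non-preemptive policy needs $T_{\rm pool}+\Omega(\Delta)$, provided the relative errors have a bounded hazard rate and the widest jobs' load is not a whole number of their placements. Under these assumptions, with $a\ge1$ and a power-law tail of exponent $\beta>2$, the single machine is asymptotically attainable if and only if $\beta>a+2$.

## I. Introduction

A distributed deep learning job holds a gang of GPUs for its whole run. Interrupting it is expensive, its speed depends on its placement, and its duration can only be estimated. Luo, Liu, Lee and Shroff [1] addressed this setting with A-SRPT. Their algorithm replaces the cluster by a virtual single machine, orders jobs there by predicted size, and follows that order on the real GPUs without preemption. They bound its competitive ratio for the sum of completion times.

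Users, however, experience *response time*, measured from submission to completion. In a cluster that runs for a long time, the sum of completion times is dominated by the submission times, so a constant ratio for it does not even imply a stable queue. We therefore ask how closely any non-preemptive scheduler can approach the response time of the single machine. There are three difficulties.

*1)* The single machine changes jobs at no cost. In the cluster, a wide job can replace narrow ones only after all of them finish, and the GPUs released first sit idle.

*2)* Switching less often saves capacity but delays the short jobs that the size order is meant to favor. Near full load, even a small loss of capacity lengthens the queue considerably.

*3)* With noisy predictions, the scheduler cannot plan for jobs to finish together.

Our contributions are as follows. They concern Poisson arrivals at load $1-\varepsilon$, with $\varepsilon\to0$ and the cluster fixed. They assume that each class tiles the cluster, that predictions are unbiased with bounded relative moments, and that predicted sizes have lower-tail exponent $a$ and upper-tail index $\beta$ (Section III).

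- We introduce Shortest-In, Longest-First (SILF). It admits jobs to a round in increasing order of predicted size and runs them in decreasing order. For $\beta>2+1/a$, its mean response time is at most $T_{\rm pool}+O(\Delta)$ (Theorem 1). Every job gets its fastest placement.

- We prove a matching bound $T_{\rm pool}+\Omega(\Delta)$ for all non-preemptive policies, including randomized policies that know the job distribution (Theorem 2). It holds for every $\beta>2$, under a hazard-rate condition on the noise and a non-integrality condition on the load. Lognormal noise of any positive variance meets the first condition.

- Under the same conditions, the *shortest* jobs decide whether the single machine is attainable (Corollary 1). With exponentially distributed predictions it is attainable, and the optimal excess is $\Theta((\varepsilon^2\log(1/\varepsilon))^{-1/3})$. With predictions bounded away from zero, every policy loses an unbounded factor. With $a\ge1$ and a power-law tail, the threshold is $\beta=a+2$.

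## II. Background and Related Work

**1) Multiserver Jobs:** With preemption, Grosof, Scully, Harchol-Balter and Scheller-Wolf [2] come within an additive $O(\log(1/\varepsilon))$ of the pooled single-server optimum when server needs divide the number of servers. They treat both known and unknown durations. Xie, Scully, Righter and Grosof [3] study heavy-traffic optimality in the generalized switch.

Without preemption, Randomized Timers [4] and Markovian Service Rate policies [5] are throughput-optimal. So is Quickswap [6] when jobs need either one server or all of them. The last two also have response-time analyses. Li [7] proves heavy-traffic optimality for jobs made of non-preemptive tasks in the M/G/$N$ queue, which has no gang constraint. We know of no published result that determines the optimal response time of non-preemptive gang scheduling with noisy predictions.

**2) Predictions and Switching:** Mitzenmacher [8] analyzes shortest-predicted-job-first on one server. Scully, Grosof and Mitzenmacher [9] show that bounded multiplicative errors cost only a constant factor on one preemptive server. The trade-off between switching and waiting is familiar from queues with setups [10]. There the setup time is given, whereas here it depends on the scheduler's choices and on the noise.

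**3) Techniques Used:** We take the cluster model and its pooling by predicted size from [1]. Serving one class at a time also appears in Static Quickswap [6]. Frenk and Rinnooy Kan [11] showed, for a static set of known durations, that the lower tail governs the imbalance left by the longest-first rule. Lemma 2 adapts their idea to noisy durations and adaptively chosen sets of jobs. Our drift arguments are forms of work decomposition [12], [13], and we convert work into job counts as in [13]. Lemma 1(ii) parallels the SRPT asymptotics of [14].

## III. System Model

### A. Cluster and Workload

The cluster has $G$ GPUs. Jobs arrive as a Poisson process of rate $\lambda$ with i.i.d. marks $(k,Z,S)$. The class $k$ takes finitely many values, each with positive probability, and a class-$k$ job needs $g_k$ GPUs at once. The job's duration under its fastest placement is $S>0$, and $Z>0$ is the prediction of $S$.

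The placement chosen at the start fixes a speed $v\in[v_{\min},1]$, where $v_{\min}>0$. The job then holds its GPUs for time $S/v$, without preemption, restart or migration. In the notation of [1], $S=n_i\alpha_i^{\min}$.

The *predicted size*, *true size* and *relative duration* of a job are
$$X=g_kZ/G,\qquad Y=g_kS/G,\qquad \xi=S/Z.$$
The cluster processes true size at rate at most one. We fix the law of the marks and set $\lambda\,\mathbb E X=1-\varepsilon$.

A policy observes arrivals, classes, predictions and completions. It may randomize, idle, and use the law of the marks.

### B. Assumptions

We assume the following throughout.

- **(A1) Tiling.** For each $k$, the cluster can be partitioned into $G/g_k$ *lanes*, each a fastest placement for class $k$.
- **(A2) Predictions.** $\mathbb E[\xi\mid k,Z]=1$, and $\mathbb E[\xi^p\mid k,Z]\le C_p<\infty$ for every $p\ge1$.
- **(A3) Short jobs.** For some $a\in(0,\infty)$ and every $k$, $\mathbb P(Z\le z\mid k)=\Theta(z^a)$ as $z\to0$. Alternatively, $Z$ is bounded away from zero, and we put $a=\infty$.
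- **(A4) Long jobs.** $X$ is unbounded, and for some $\beta>2$ we have $\mathbb P(X>yx)\le Cy^{-\beta}\mathbb P(X>x)$ for all $x,y\ge1$.

For $a=\infty$, expressions in $a$ are read as limits.

In the model of [1], (A1) holds for jobs whose demand divides the server size. It also holds for data-parallel jobs that need a number of whole servers dividing the number of servers. Exponential, Weibull and lognormal tails satisfy (A4) for every $\beta$.

The lower bound needs two more assumptions. Call a job *wide* if its demand is $g_{\max}=\max_k g_k$, and *narrow* otherwise. Let $\varphi=\mathbb E[X;\text{wide}]/\mathbb E X$.

- **(B1) Noise.** Given $(k,Z)$, the duration $S$ has a density, and its hazard rate is at most $\kappa/Z$ for a constant $\kappa$.
- **(B2) No static split.** $\varphi G/g_{\max}$ is not an integer.

An independent mean-one lognormal or exponential $\xi$ satisfies (A2) and (B1). Condition (B2) is automatic if some, but not all, jobs need the whole cluster.

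### C. The Scheduling Problem

Let $N(t)$ count the jobs present, starting from an empty system. Write $\langle F\rangle_t=t^{-1}\int_0^t\mathbb E F(s)\,ds$. In line with Little's law, define the mean response time of a policy $\pi$ and the optimum by
$$T^\pi=\lambda^{-1}\limsup_{t\to\infty}\langle N\rangle_t,\qquad T^*=\inf_\pi T^\pi .$$

Put $\rho(x)=\lambda\mathbb E[X;X\le x]$ and $\tau(x)=\lambda\mathbb E[X;X>x]$, so that $1-\rho(x)=\varepsilon+\tau(x)$. Our benchmark is
$$T_{\rm pool}=\mathbb E X+\frac{\mathbb E Y^2}{2}\int_0^\infty\frac{\rho(x)}{1-\rho(x)}\frac{dx}{x^2}.$$
This is the mean response time of one unit-speed machine that serves the true sizes without preemption, smallest predicted size first [8], [15]. Define
$$\Delta=\varepsilon^{-a/(a+1)}+(T_{\rm pool}/\varepsilon)^{a/(2a+1)}.$$
Since $T_{\rm pool}=O(1/\varepsilon)$, we have $\Delta=O(1/\varepsilon)$.

From now on $\varepsilon$ is sufficiently small. Constants $c,C>0$ may change between lines. They depend on the cluster and the law of the marks, but not on $\varepsilon$, the time horizon, the threshold $x$, the budget $H$ below, or a competing policy.

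Let $W_x(t)$ be the remaining true size of the jobs with $X\le x$. Let $\widehat W_x(t)$ be the total predicted size of those among them that have not started. A job's start time does not depend on its own duration. So, by (A2), the unstarted part of $W_x(t)$ has mean $\mathbb E\widehat W_x(t)$. Also, since $X\int_X^\infty x^{-2}dx=1$,
$$\#\{\text{unstarted jobs}\}=\int_0^\infty \widehat W_x\,\frac{dx}{x^2}.\tag{1}$$

Finally, let $x_\varepsilon=\inf\{x:\tau(x)\le\varepsilon\}$ and
$$V(x)=\frac{\lambda\mathbb E[Y^2;X\le x]}{2(1-\rho(x))}.$$
Note that $\tau(x_\varepsilon)\le\varepsilon$ and $x_\varepsilon\to\infty$.

**Lemma 1.** *For every fixed $x_0\ge1$:*

*(i)* $\displaystyle T_{\rm pool}=\frac{\mathbb E Y^2}{2}\int_{x_0}^\infty\frac{dx}{x^2(1-\rho(x))}+O(1)$;

*(ii)* $T_{\rm pool}=\Theta(1/(\varepsilon x_\varepsilon))$;

*(iii)* $\displaystyle\int_{x_0}^\infty V(x)\frac{dx}{x^2}\ge\lambda T_{\rm pool}-O(\log(1/\varepsilon))$.

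See Appendix A for the proof.

## IV. A Prediction-Assisted Non-Preemptive Algorithm

In this section $\beta>2+1/a$.

### A. Basic Idea

We work in rounds of length about $H$ and give the whole cluster to one class at a time. Admitting the shortest jobs first keeps the queue close to that of the single machine.

Running the admitted jobs longest first makes the lanes finish almost together. The errors of the long jobs are absorbed by the shorter jobs dispatched after them. The shortest jobs of a round have size about $H^{-1/a}$, and that is all the capacity lost in switching.

Rounds add a delay of order $H$. They also lose a fraction $H^{-1-1/a}$ of the capacity, which must stay below $\varepsilon$ and adds a delay of order $H^{-1-1/a}T_{\rm pool}/\varepsilon$. The best choice of $H$ is therefore of order $\Delta$.

### B. The SILF Algorithm

Fix $x_0\ge1$ such that every class has $X\le x_0$ with positive probability. Given a large budget $H$, set
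$$h=H^{(1+1/a)/(\beta-1)}=H^{1-\delta},\qquad \delta\in(0,1).$$
A job is *small* if $X\le x_0$ and *large* otherwise. A large job is *huge* if $X>h$. The *weight* of a job is $\min(X,h)$.

Huge jobs are rare and will run alone. We therefore give them the *booked* sizes $X'=Z$ and $Y'=S$. For all other jobs, $X'=X$ and $Y'=Y$.

> **Algorithm 1: SILF.** Repeat the following round, starting at time zero.
>
> 1. Select every waiting small job.
> 2. While the selected weight is below $H$ and an unselected large job is waiting, select one with the least $X'$.
> 3. For each class in turn, partition the cluster into its lanes. Take its selected non-huge jobs in decreasing order of prediction, and start each on the first free lane. Wait until they have all finished.
> 4. Run the selected huge jobs one at a time, each on a fastest placement.
> 5. Idle, if necessary, until the round has lasted $H/2$.

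Jobs that arrive during a round wait for a later round.

### C. Theoretical Performance Analysis

Round $i\ge0$ starts at time $t_i$ and has length $D_i$. Round $0$ is empty. Let $Y_i^{\rm o}$ and $Y_i^{\rm h}$ be the total booked true sizes of its non-huge and huge jobs. Let $w_i\ge0$ be the time spent in Step 3 minus $Y_i^{\rm o}$. Then
$$D_i=\max\{H/2,\;Y_i^{\rm o}+Y_i^{\rm h}+w_i\}.$$
If a round selects any large job, its weight is below $2H$. So a round has at most $2H$ large jobs and at most $2H/h$ huge jobs.

Let $\mathcal G_i$ be the scheduler's information at $t_i$. Let $\mathcal F_i$ also contain the durations of all jobs that have arrived by then. Given $\mathcal G_i$, the waiting jobs have independent durations satisfying (A2). The $\sigma$-field $\mathcal F_i$ determines the schedule of round $i$, and later arrivals are independent of it.

For a horizon $t\ge H$ and a sequence $F=(F_i)$, write $\|F\|^2=\mathbb E\sum_{i:t_i\le t}F_i^2$.

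**Lemma 2** (Switching loss). *For $i\ge1$ there is a random variable $\Phi_i$, determined by the small jobs that arrive in the first $H/2$ time units of round $i-1$, such that*
$$\mathbb E[w_i^2\mid\mathcal G_i]\le\Phi_i,\qquad \mathbb E\Phi_i\le CH^{-2/a}.$$

See Appendix B for the proof.

**Lemma 3** (Round lengths). $\|w\|^2\le CtH^{-1-2/a}$, $\ \|Y^{\rm h}\|^2\le CtH^{-1/a}$, *and* $\|D\|^2\le CtH$.

See Appendix C for the proof.

Define $W'_x$ like $W_x$, using booked sizes.

**Lemma 4** (Work in the system). *There is a constant $C_1\ge1$ with the following property. If $\zeta:=C_1H^{-1-1/a}\le\varepsilon/4$, then for all sufficiently large $t$ and all $x\ge x_0$,*
$$\langle W'_x\rangle_t\le 8H+\frac{\lambda\mathbb E Y^2/2+CH^{-1/a}}{1-\rho(x)-2\zeta}.$$

See Appendix D for the proof.

**Theorem 1** (Response time of SILF). *Assume (A1)–(A4) with $\beta>2+1/a$. With $H=4C_1\Delta$,*
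$$T^{\rm SILF}\le T_{\rm pool}+O(\Delta)\qquad(\varepsilon\to0).$$

*Proof.* The choice of $H$ gives
$$\zeta\le\varepsilon/4,\qquad T_{\rm pool}\le\varepsilon H^{2+1/a},\qquad \varepsilon H=O(1).\tag{2}$$

Apply (1), with booked sizes, to the large jobs. The integral then runs over $x\ge x_0$. We have $1/(1-\rho(x)-2\zeta)\le(1+4\zeta/\varepsilon)/(1-\rho(x))$. By Lemmas 4 and 1(i), the average number of unstarted large jobs is therefore at most
$$8H+(\lambda T_{\rm pool}+C)(1+CH^{-1/a})(1+4\zeta/\varepsilon).$$
By (2), $T_{\rm pool}\zeta/\varepsilon\le C_1H$ and $T_{\rm pool}H^{-1/a}\le\varepsilon H^2=O(H)$. So this number is at most $\lambda T_{\rm pool}+O(H)$. At most $G$ large jobs are running.

Let $\nu_i$ count the small arrivals in round $i$. Since $\mathbb E[\nu_i^2\mid\mathcal F_i]\le CD_i^2$, we have $\|\nu\|\le C\|D\|$. At most $\nu_{i-1}+\nu_i$ small jobs are present during round $i$. By Cauchy–Schwarz and Lemma 3, their average number is at most $2\|\nu\|\|D\|/t\le CH$. Adding the three counts proves the theorem. ∎

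## V. Performance Limits

We now assume (A1)–(A4), (B1) and (B2), with any $\beta>2$.

### A. A Matching Lower Bound

Fix a policy with $T^\pi<\infty$. There is a sequence of horizons $t\to\infty$ along which $\mathbb E N(t)$ is bounded. All limits in $t$ below are taken along this sequence.

Let $I(s)=1$ if some GPU is free at time $s$, and $I(s)=0$ otherwise. Call $s$ *congested* if $W_{x_\varepsilon}(s)\ge c_0/\varepsilon$. Passing to a subsequence, define
$$\iota=\lim\langle I\cdot\mathbf 1\{\text{congested}\}\rangle_t,\qquad N_M=\lim\langle\#\{\text{jobs present with }X\le M\}\rangle_t .$$
The constants $c_0$ and $M$ come from the next two lemmas and do not depend on the policy.

**Lemma 5** (Idling increases work). *For a sufficiently small constant $c_0>0$:*

*(i)* $\limsup\langle\mathbf 1\{W_{x_\varepsilon}\le2c_0/\varepsilon\}\rangle_t\le1/20$;

*(ii)* $\iota\le8G\varepsilon$;

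*(iii)* $\liminf\langle\widehat W_x\rangle_t\ge V(x)-C+c\,\iota\,\varepsilon^{-2}\mathbf 1\{x\ge x_\varepsilon\}$ *for every $x>0$.*

See Appendix E for the proof.

**Lemma 6** (Avoiding idling delays short jobs). *For a sufficiently large constant $M\ge1$,*
$$1+N_M\ge c\min\{\varepsilon^{-1},\iota^{-a/(a+1)}\}.$$

See Appendix F for the proof.

**Theorem 2** (Lower bound). *Assume (A1)–(A4), (B1) and (B2). There is $c>0$ such that, for all sufficiently small $\varepsilon$, every non-preemptive policy satisfies*
$$T^\pi\ge T_{\rm pool}+c\Delta .$$

*Proof.* Split the integral in (1) at $2M$. Each unstarted job with $X\le M$ contributes at least $1/2$ to the lower part, and at most $G$ jobs are running. For the upper part, apply Fatou's lemma and Lemmas 5(iii) and 1(iii). This gives
$$\lambda T^\pi\ge\frac{N_M}{2}+\lambda T_{\rm pool}+\frac{c\,\iota}{\varepsilon^2x_\varepsilon}-C\log(1/\varepsilon).$$
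Put $\gamma=a/(a+1)$. Lemmas 1(ii) and 6 now give
$$T^\pi-T_{\rm pool}\ge c\Big[\min\{\varepsilon^{-1},\iota^{-\gamma}\}+\iota\,T_{\rm pool}/\varepsilon\Big]-C\log(1/\varepsilon).$$

If the minimum equals $\varepsilon^{-1}$, the bracket is at least $c\Delta$. Otherwise, Lemma 5(ii) gives $\iota^{-\gamma}\ge c\varepsilon^{-\gamma}$. Comparing the sum with a weighted geometric mean also gives
$$\iota^{-\gamma}+\iota\,T_{\rm pool}/\varepsilon\ge(T_{\rm pool}/\varepsilon)^{\gamma/(1+\gamma)}.$$
Since $\gamma/(1+\gamma)=a/(2a+1)$, the bracket is again at least $c\Delta$. Finally, $\log(1/\varepsilon)=o(\Delta)$. ∎

### B. When the Single Machine Is Attainable

**Corollary 1.** *Assume (A1)–(A4), (B1) and (B2), and let $\varepsilon\to0$.*

1. *If $\beta>2+1/a$, then $T^*-T_{\rm pool}=\Theta(\Delta)$. In this range, $T^*/T_{\rm pool}\to1$ if and only if $\varepsilon^{-a/(a+1)}=o(T_{\rm pool})$.*
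2. *If $Z$ is exponential in every class, then $T_{\rm pool}=\Theta(1/(\varepsilon\log(1/\varepsilon)))$ and $T^*-T_{\rm pool}=\Theta((\varepsilon^2\log(1/\varepsilon))^{-1/3})$.*
3. *If $a=\infty$, then $T^*=\Theta(1/\varepsilon)$ and $T^*/T_{\rm pool}=\Theta(x_\varepsilon)\to\infty$.*
4. *If $1\le a<\infty$ and $\mathbb P(X>x)=\Theta(x^{-\beta})$ with $\beta>2$, then $T^*/T_{\rm pool}\to1$ if and only if $\beta>a+2$. For $\beta<a+2$, the ratio grows at least as a power of $1/\varepsilon$.*

*Proof.* Put $q=\varepsilon^{-\gamma}/T_{\rm pool}$. Then $\Delta/T_{\rm pool}=q+q^{1/(1+\gamma)}$, so the two theorems give part 1.

For part 2, use $a=1$, $x_\varepsilon=\Theta(\log(1/\varepsilon))$ and Lemma 1(ii). For part 3, use $\Delta=\Theta(1/\varepsilon)$.

In part 4, $x_\varepsilon=\Theta(\varepsilon^{-1/(\beta-1)})$, so $T_{\rm pool}=\Theta(\varepsilon^{-(\beta-2)/(\beta-1)})$. If $\beta>a+2$, then $q\to0$, and Theorem 1 applies because $a\ge1$. If $\beta=a+2$, then $q=\Theta(1)$. If $\beta<a+2$, then $q$ grows as a power of $1/\varepsilon$. Theorem 2 applies in all three cases. ∎

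## VI. Discussions

▷ **Two uses of predictions.** On one machine, predictions only rank jobs. In a cluster they also identify the jobs with small absolute error, which can bring the lanes to a common finish. The supply of these jobs limits how cheaply any policy can switch. Under our assumptions, the size of the noise affects the constants but not the order of the gap.

▷ **Limits of the results.** The bounds are asymptotic, their constants depend on $G$, and we report no experiments. They do not cover adversarial arrivals, infinite-variance sizes, or classes that cannot tile the cluster. For $2<\beta\le2+1/a$ we prove only the lower bound. Exact predictions and bounded relative errors are allowed in Theorem 1, but they violate (B1), so Theorem 2 says nothing about them.

## VII. Conclusion

Under the stated tiling, tail, noise and load conditions, the best non-preemptive gang scheduler exceeds the mean response time of the pooled machine by $\Theta(\Delta)$ in heavy traffic. Admitting short jobs first and running long jobs first attains this order. Whether the excess is negligible depends on how common the shortest jobs are, compared with the longest.

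## Appendix A: Proof of Lemma 1

For $x\ge1$, integrating (A4) gives $\mathbb E[X;X>x]=\Theta(x\,\mathbb P(X>x))$ and $\mathbb E[X^2;X>x]\le Cx^2\mathbb P(X>x)$. Together with (A2), this gives, for $x,y\ge1$,
$$\tau(yx)\le Cy^{1-\beta}\tau(x),\qquad \lambda\mathbb E[Y^2;X>x]\le Cx\,\tau(x).\tag{3}$$

(i) On $(0,x_0]$ we have $1-\rho(x)\ge\tau(x_0)\ge c$, and $\int_0^\infty\rho(x)x^{-2}dx=\lambda$. So this range contributes $O(1)$. Above $x_0$, use $\rho/(1-\rho)=1/(1-\rho)-1$.

(ii) For $x\ge x_\varepsilon$ we have $\varepsilon\le1-\rho(x)\le2\varepsilon$. This range contributes $\Theta(1/(\varepsilon x_\varepsilon))$ to the integral in (i).

For $1\le x<x_\varepsilon$, let $yx$ increase to $x_\varepsilon$ in (3). This gives $\tau(x)\ge c\varepsilon(x_\varepsilon/x)^{\beta-1}$. The remaining range therefore contributes at most
$$\frac{C}{\varepsilon x_\varepsilon^{\beta-1}}\int_1^{x_\varepsilon}x^{\beta-3}dx\le\frac{C}{\varepsilon x_\varepsilon}.$$
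The $O(1)$ term in (i) is negligible, because (3) gives $x_\varepsilon\le C\varepsilon^{-1/(\beta-1)}=o(1/\varepsilon)$.

(iii) By (i), the shortfall is $O(1)$ plus the integral over $x\ge x_0$ of
$$\frac{\lambda\mathbb E[Y^2;X>x]}{2x^2(1-\rho(x))}\le C\min\Big\{\frac1x,\frac1{\varepsilon x^2}\Big\}.$$
This integral is $O(\log(1/\varepsilon))$. ∎

## Appendix B: Proof of Lemma 2

For independent nonnegative variables $\eta_j$ whose sum has mean $\mu$, the inequality $e^{-y}\le1-y+y^2/2$ gives the standard bound
$$\mathbb P\Big(\sum_j\eta_j\le\mu/2\Big)\le\exp\Big(-\frac{\mu^2}{8\sum_j\mathbb E\eta_j^2}\Big).\tag{4}$$

Condition on $\mathcal G_i$ and fix a class, with $m\le G$ lanes. Number its jobs in Step 3 in dispatch order. Let $w$ be their running time minus their total true size. All lanes are busy until job $j$ starts, so job $j$ finishes by time $\sum_{l<j}Y_l+mY_j$. Applying this to the job that finishes last gives
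$$w^2\le\sum_j\Big(mY_j-\sum_{l>j}Y_l\Big)_+^2.\tag{5}$$

Suppose that $X_j\le u$, and that job $j$ is followed by at least $r$ jobs of predicted size at least $v$, where $v\le u$. By (4), their true sizes total at least $vr/2$, except with probability $e^{-cr}$. They are independent of $\xi_j$. So (A2) gives, for every fixed $p\ge1$,
$$\mathbb E\Big(mY_j-\sum_{l>j}Y_l\Big)_+^2\le Cu^2\Big(e^{-cr}+\mathbb E\Big[\xi_j^2;\ \xi_j>\frac{vr}{2mu}\Big]\Big)\le Cu^2\Big(\frac{u}{v(1+r)}\Big)^p.\tag{6}$$

Divide the small jobs into scales $J_d=(x_0R^{-d-1},x_0R^{-d}]$, $d\ge0$, where $R$ is a large constant. If $a<\infty$, the two-sided bound (A3) lets us choose $R$ so that each class has probability at least $cR^{-ad}$ in $J_d$. If $a=\infty$, choose $R$ so that all small jobs lie in $J_0$.

Let $n_d$ count the jobs of our class in $J_d$ that arrived in the first $H/2$ time units of round $i-1$. All of them are selected in round $i$. We bound the terms of (5) in two groups.

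- Number the selected jobs of $J_d$ backwards, $r=0,1,\dots$. Job $r$ is followed by at least $r+n_{d+1}$ jobs of predicted size above $x_0R^{-d-2}$. Summing (6) with exponent $p+2$, this scale contributes at most $CR^{-2d}(1+n_{d+1})^{-p}$.
- There are at most $2H$ large jobs in Step 3. Each has $X\le h$ and is followed by at least $n_0$ jobs of $J_0$.

Hence
$$\mathbb E[w^2\mid\mathcal G_i]\le C\,\frac{Hh^{p+2}}{(1+n_0)^p}+C\sum_{d\ge0}\frac{R^{-2d}}{(1+n_{d+1})^p}.$$
Let $\Phi_i$ be the sum of these bounds over the classes, multiplied by the number of classes. Then $\mathbb E[w_i^2\mid\mathcal G_i]\le\Phi_i$.

Each $n_d$ is Poisson, and a Poisson variable $n$ with mean $\mu$ has $\mathbb E(1+n)^{-p}\le C(1+\mu)^{-p}$. Since $\mathbb E n_0\ge cH$, the first term has mean at most $CH^{3-\delta p}$. This is at most $CH^{-2/a}$ for large $p$.

If $a=\infty$, the sum is $O(1)$, as required. Otherwise its mean is at most $C\sum_dR^{-2d}(1+HR^{-ad})^{-p}$. For $ap>2$, splitting at $R^d=H^{1/a}$ leaves two geometric sums, each $O(H^{-2/a})$. ∎

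## Appendix C: Proof of Lemma 3

At most $3t/H$ rounds start by time $t$, so Lemma 2 gives the first bound.

By (3) and the choice of $h$,
$$\tau(h)\le CH^{-1-1/a},\qquad \lambda\mathbb E[Y'^2;X>h]\le ChH^{-1-1/a}.\tag{7}$$
A round has at most $2H/h$ huge jobs, and all the jobs counted have arrived by time $t$. Cauchy–Schwarz gives
$$\|Y^{\rm h}\|^2\le\frac{2H}{h}\,t\lambda\,\mathbb E[Y'^2;X>h]\le CtH^{-1/a}.$$

Let $X_i^{\rm o}$ be the total predicted size of the non-huge jobs of round $i$. Let $A_i$ be the total predicted size of the small jobs that arrive during round $i$, with $A_{-1}=0$. Then $X_i^{\rm o}\le2H+A_{i-1}$, so
$$D_i\le3H+w_i+Y_i^{\rm h}+|Y_i^{\rm o}-X_i^{\rm o}|+A_{i-1}.$$
Conditional independence and (A2) give $\|Y^{\rm o}-X^{\rm o}\|^2\le Ct\lambda\mathbb E X^2$.

Since $X$ is unbounded, $\rho(x_0)$ is bounded away from one. Since $D_i\ge H/2$ is large, there is a constant $\rho_1<1$ with
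$$\mathbb E[A_i^2\mid\mathcal F_i]\le\rho(x_0)^2D_i^2+CD_i\le\rho_1^2D_i^2.$$
Because $t_i\le t$ implies $t_{i-1}\le t$, the triangle inequality gives $\|D\|\le C\sqrt{Ht}+\rho_1\|D\|$. The norm $\|D\|$ is finite, since the jobs that arrive by time $t$ have a square-integrable total duration. The third bound follows. ∎

## Appendix D: Proof of Lemma 4

Fix $x\ge x_0$. Write $W=W'_x$ and $\rho'=\lambda\mathbb E[X';X'\le x]$. Let $u(s)\in[0,1]$ be the rate at which $W$ is served. By (7), for $C_1$ large enough,
$$\rho'\le\rho(x)+\zeta<1,\qquad \mathbb E Y'^2\le\mathbb E Y^2+CH^{-1/a}.$$
The Poisson compensation formula, applied to $(W-8H)^2/2$, gives
$$(1-\rho')\langle W-8H\rangle_t\le\frac{\lambda\mathbb E Y'^2}{2}+\langle(1-u)(W-8H)\rangle_t+\frac{32H^2}{t}.\tag{8}$$

Let $U_i$ be the part of $W(t_i)$ that is not selected in round $i$. Let $L_i\le D_i$ be the integral of $1-u$ over that round. Given $\mathcal F_i$, the rate $u$ is determined throughout the round, and $W$ has conditional mean at most $U_i+2D_i$. Therefore
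$$t\,\langle(1-u)(W-8H)\rangle_t\le\mathbb E\sum_{t_i\le t}L_iU_i+2\,\mathbb E\sum_{t_i\le t}L_i(D_i-4H)_+ .\tag{9}$$

**The first sum.** Suppose $U_i>0$, which is a $\mathcal G_i$-measurable event. Then the selected weight is at least $H$, and every selected job has $X'\le x$. So $L_i$ equals $w_i$ plus the idle time in Step 5.

Apply (4) to the variables $\min(X_j,h)\xi_j$ of the selected jobs. It shows that Step 5 idles with conditional probability at most $e^{-cH/h}$. Thus
$$\mathbb E[L_i\mid\mathcal G_i]\le\Psi_i:=\sqrt{\Phi_i}+He^{-cH^\delta},\qquad \mathbb E\Psi_i\le CH^{-1/a}.$$

Let $\widehat U_i$ be the total booked predicted size of the large jobs with $X'\le x$ that are waiting just before $t_i$. Given $\mathcal G_i$, the variables $L_i$ and $U_i$ depend on disjoint sets of jobs, and $U_i$ has mean at most $\widehat U_i$. So $\mathbb E[L_iU_i\mid\mathcal G_i]\le\Psi_i\widehat U_i$.

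The pair $(t_i,\widehat U_i)$ is determined by $\mathcal F_{i-1}$ and the *large* arrivals after $t_{i-1}$. The variable $\Psi_i$ is determined by the *small* arrivals after $t_{i-1}$. They are therefore independent.

A job counted in $\widehat U_i$ either arrived during round $i-1$ or waited through all of it. Hence $\mathbb E\sum_{t_i\le t}\widehat U_i\le t+(2t/H)\langle W\rangle_t$, and
$$\mathbb E\sum_{t_i\le t}L_iU_i\le Ct\big(H^{-1/a}+H^{-1-1/a}\langle W\rangle_t\big).\tag{10}$$

**The second sum.** Only rounds with $D_i>4H$ contribute, and they do not idle in Step 5. If such a round has no large job, then $L_i=w_i$, and its term is at most $w_iD_i$.

Otherwise $X_i^{\rm o}\le2H$. Put $Q_i=(Y_i^{\rm o}-3H)_++Y_i^{\rm h}$, so that $Q_i\le D_i\le w_i+3H+Q_i$. Considering the cases $Q_i\le H$ and $Q_i>H$ separately gives
$$L_i(D_i-4H)_+\le D_i\big(w_i+(Q_i-H)_+\big)\le2w_iD_i+4Q_i^2 .$$

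When $X_i^{\rm o}\le2H$, the squared predicted sizes of the non-huge jobs sum to at most $2hH$. The Marcinkiewicz–Zygmund inequality and (A2) then give, for $p\ge2$,
$$\mathbb E[(Y_i^{\rm o}-3H)_+^2\mid\mathcal G_i]\le H^{2-p}\,\mathbb E[|Y_i^{\rm o}-X_i^{\rm o}|^p\mid\mathcal G_i]\le CH^{2-\delta p/2}.$$
Take $p$ large enough that this is $O(H^{-1/a})$. By Lemma 3, both $\|w\|\|D\|$ and $\|Y^{\rm h}\|^2$ are at most $CtH^{-1/a}$. So the second sum in (9) is at most $CtH^{-1/a}$.

**Conclusion.** Take $C_1$ at least as large as the constant in (10), and let $t\ge H^{2+1/a}$. Then (8) becomes
$$(1-\rho')(\langle W\rangle_t-8H)\le\lambda\mathbb E Y^2/2+CH^{-1/a}+\zeta\langle W\rangle_t .$$
Subtract $\zeta(\langle W\rangle_t-8H)$ from both sides. The lemma follows because $H\zeta=C_1H^{-1/a}$ and $1-\rho'-\zeta\ge1-\rho(x)-2\zeta>0$. ∎

## Appendix E: Proof of Lemma 5

A job runs for at most $GY/v_{\min}$ time units. Running jobs therefore contribute at most $\lambda G\,\mathbb E Y^2/v_{\min}$ to $\langle W_x\rangle_t$, and
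$$\langle W_x\rangle_t\le\langle\widehat W_x\rangle_t+C\le x\langle N\rangle_t+C.\tag{11}$$
For every $y$, we also have $\mathbb E W_x(t)\le y\,\mathbb E N(t)+\lambda t\,\mathbb E[Y;Y>y]$. So $\mathbb E W_x(t)=o(t)$ along our horizons.

For $A>0$, let $f(w)=\int_0^w\min(y,A)\,dy$. Then $\mathbb E f(W_x(t))=o(t)$, and
$$f(w+y)-f(w)\ge y\min(w,A)+\tfrac12y^2\,\mathbf 1\{w\le A/2,\ y\le A/2\}.$$
The work $W_x$ is served at rate at most $1-I/G$. The compensation formula for $f(W_x)$ therefore gives
$$\begin{aligned}(1-\rho(x))\langle\min(W_x,A)\rangle_t\ \ge\ &\frac1G\langle I\min(W_x,A)\rangle_t\\&+\frac\lambda2\,\mathbb E[Y^2;X\le x,\,Y\le A/2]\,\langle\mathbf 1\{W_x\le A/2\}\rangle_t-o(1).\end{aligned}\tag{12}$$

First take $x=x_\varepsilon$ and $A=4c_0/\varepsilon$. The left side is at most $8c_0$. For small $\varepsilon$, the truncated second moment is at least $\mathbb E Y^2/2$. So a sufficiently small constant $c_0$ gives (i). The first term on the right is at least $c_0\iota/(G\varepsilon)-o(1)$, which gives (ii).

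Now fix any $x$, let $t\to\infty$, and then let $A\to\infty$. By (11) and Markov's inequality, the average of $\mathbf 1\{W_x\le A/2\}$ tends to one. So the second term of (12) contributes $V(x)$ to the lower bound on $\liminf\langle W_x\rangle_t$.

If $x\ge x_\varepsilon$, then $W_x\ge W_{x_\varepsilon}$ and $1-\rho(x)\le2\varepsilon$. The first term then contributes a further $c_0\iota/(2G\varepsilon^2)$. Together with (11), this proves (iii). ∎

## Appendix F: Proof of Lemma 6

Call the completion of a narrow job *exposed* if, just before it, the system is congested and some GPU is free. We bound the rate of exposed completions from above and from below.

**Step 1: Exposed completions need idle time or short jobs.** Fix a job $j$, and condition on all randomness except its duration $S_j$. Until $j$ finishes, the policy behaves as it would if $j$ never finished. In that hypothetical run, let $B_j$ be the set of times at which $j$ is running, some GPU is free, and the *other* jobs contribute at least $c_0/\varepsilon$ to $W_{x_\varepsilon}$. This set does not depend on $S_j$.

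The remaining size of $j$ is zero when it finishes. So, up to a null event, its completion is exposed only if it falls in $B_j$. Its speed is at most one, so (B1) bounds the conditional probability of this by
$$\frac{\kappa}{Z_j}\int_{B_j}\mathbb P(j\text{ has not finished by }s)\,ds.$$

While $j$ is unfinished, every time in $B_j$ is congested and has a free GPU in the actual run. Restrict to $[0,t]$ and sum over the jobs with $Z_j\ge z$, of which at most $G$ run at once. Count every job with $Z_j<z$ separately. For every $z>0$, we obtain
$$\limsup\frac1t\,\mathbb E\#\{\text{exposed completions in }[0,t]\}\le\frac{\kappa G\iota}{z}+\lambda\mathbb P(Z<z).\tag{13}$$

The same conditioning, applied to the later-starting of two jobs, shows that almost surely no two jobs finish together.

**Step 2: Handing GPUs to wide jobs forces an exposed completion.** Let $m=G/g_{\max}$ and $r=\lfloor m(1-\varphi)\rfloor$. By (B2), there is $\theta>0$ with
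$$\frac rm+4\theta\le1-\varphi\le\frac{r+1}{m}-4\theta .$$
Let $b(s)$ be the number of GPUs held by narrow jobs. If $b(s)$ is not a multiple of $g_{\max}$, then some GPU is free.

Suppose that, during a congested interval, $b$ goes from at least $(r+1)g_{\max}$ to at most $rg_{\max}$. Consider the first time it reaches the lower range. Only one job finishes then, and it releases fewer than $g_{\max}$ GPUs. Just before, $b$ was therefore strictly between $rg_{\max}$ and $(r+1)g_{\max}$. That completion is exposed.

**Step 3: Short queues force frequent handovers.** Choose $M$ so that, for small $\varepsilon$, the jobs with $X\le M$ and $Y\le M$ carry wide load at least $\varphi-\theta$ and narrow load at least $1-\varphi-\theta$. Put $\ell=C_2(1+N_M)$ for a large constant $C_2$. If $\ell>c_0/\varepsilon$, the lemma holds. So assume $\ell\le c_0/\varepsilon$.

Call a time window of length $\ell$ *good* if all of the following hold.

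1. Its arrivals with $X,Y\le M$ bring wide work at least $(\varphi-2\theta)\ell$ and narrow work at least $(1-\varphi-2\theta)\ell$.
2. At its end, at most $\theta\ell/M$ jobs with $X\le M$ are present.
3. At its start, $W_{x_\varepsilon}>2c_0/\varepsilon$.
4. Its congested times with a free GPU have total length below $\theta\ell$.

Work is served at rate at most one, so condition 3 makes a good window congested throughout. By conditions 1 and 2, the cluster processes wide work at least $(\varphi-3\theta)\ell$ in it, and narrow work at least $(1-\varphi-3\theta)\ell$.

The wide amount exceeds $(m-r-1)\ell/m$. So at some time at least $m-r$ wide jobs run, and then $b\le rg_{\max}$.

The narrow amount is at least $(r/m+\theta)\ell$. If $b<(r+1)g_{\max}$ held throughout, we would have $b/G\le r/m+I$, contradicting condition 4. So at some time $b\ge(r+1)g_{\max}$.

By Step 2, two consecutive good windows therefore contain an exposed completion.

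Start two consecutive windows at a uniformly random time in $[0,t-2\ell]$. For each window and large $t$, each condition fails with probability at most $1/16$:

- Conditions 1 and 2 follow from Chebyshev's and Markov's inequalities, once $C_2$ is large.
- Condition 3 follows from Lemma 5(i).
- Condition 4 follows from Markov's inequality and Lemma 5(ii), once $\varepsilon$ is small.

Both windows are thus good with probability at least $1/2$. A given time is covered by the pair with probability at most $2\ell/(t-2\ell)$. So the expected number of exposed completions in $[0,t]$ is at least $(t-2\ell)/(4\ell)$. Comparing with (13),
$$\frac1{4\ell}\le\frac{\kappa G\iota}{z}+\lambda\mathbb P(Z<z)\qquad\text{for all }z>0 .$$

In particular, $\iota>0$. If $a<\infty$, take $z=\iota^{1/(a+1)}$ and use (A3). If $a=\infty$, take $z$ to be a positive lower bound on $Z$. In both cases $\ell\ge c\,\iota^{-a/(a+1)}$, which proves the lemma. ∎
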